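# ON THE PRECISION OF NEWTON'S METHOD FOR SOLVING SYSTEMS OF LINEAR EQUATIONS: HALF A BIT PER ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The attunement number $a$ of a system $Ax=b$ counts the exact Newton iterations needed to reach a given relative residual. We ask how many bits these iterations require. Hornick, Preparata, and Tiwari showed that $\log_2 3$ fraction bits per iteration suffice in fixed-point arithmetic. We show that the optimal constant is $1/2$. In floating-point arithmetic with unit roundoff $u$, the iteration inverts an $n\times n$ matrix whenever $u\kappa(A)\le n^{-O(1)}$, even though it starts from the normal equations. If the solution is updated from its residual, the method is backward stable in this range. For arbitrary systems, including singular and rectangular ones, it then attains relative residual $1.2\varepsilon$ with a precision that exceeds, by a term logarithmic in the dimensions, the normwise accuracy of $A$ that any method needs to guarantee $\varepsilon$. Finally, for fixed $\varepsilon$ and known $a$, a capped Chebyshev acceleration uses $a/2+O(\log a)$ iterations and only $O(\log a)$ additional bits.

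**Key words:** attunement number; backward stability; Chebyshev acceleration; Newton's method; parallel algorithms; roundoff error

## 1. Introduction

The cost of an iterative solver depends on the number of its steps and on the length of the numbers it manipulates. For Newton's method, $Y\mapsto 2Y-YAY$, the first quantity is well understood. The iteration is due to Schulz [Sc33]. From the starting matrix $\alpha A^T$ of Ben-Israel and Cohen [BC66], it inverts $A$ in about $2\log\kappa(A)$ steps, which is the basis of the parallel algorithm of Pan and Reif [PR85]. (Logarithms are binary.) Hornick, Preparata, and Tiwari [HPT87] observed that a particular known vector $b$ may need far fewer steps. They called the number needed for relative residual $\varepsilon$ the *attunement number* $a(A,b,\varepsilon)$.

Less is known about the second quantity. Söderström and Stewart [SS74] studied the propagation of roundoff in terms of the condition number and found that errors in the null spaces of $A$ double at each step. In [HPT87], the effect of fixed-point roundoff on the residual after $l$ steps is bounded by a multiple of $3^l$, whatever the condition number. This calls for $(\log 3)l$ bits after the radix point, and $l$ more are allotted before it. Sobczyk et al. [S+26] recently gave an end-to-end floating-point analysis, obtaining $\log(1/\varepsilon)+O(\log n)$ bits for the triangular matrices of their application. The related iterations for the polar factor and the Hermitian sign function are analyzed in [NH12] and [Sh24]. Those iterations act on quantities that stay real under perturbation, whereas roundoff makes $AY$ nonnormal.

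One might expect the true cost to be one bit per iteration. The residual matrix $I-AY$ is squared at each step, and squaring doubles an error. Also, its initial norm is about $1-\kappa(A)^{-2}$, which cannot be distinguished from 1 with fewer than $2\log\kappa(A)$ bits.

Informally, this reasoning overestimates the damage because an error in $Y$ reaches the residual only through $A$. An error can double for $l$ steps only in directions that $A$ shortens by a factor of about $2^{l/2}$. To make this precise for errors that do not commute with the iterates, we measure them in a norm that changes with $l$. In that norm, a Newton step expands small errors by $\sqrt2$.

Our main results are the following.

(i) In fixed-point and floating-point arithmetic, roundoff in the residual grows at most like $2^{l/2}$, as long as it remains small (Theorem 1). The leading term of the word length in [HPT87] thus falls from $2.58l$ to $l$. In floating point, inversion succeeds with $\log\kappa(A)+O(\log n)$ bits.

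(ii) With a different formula for the same solution vectors, the floating-point method is backward stable at that precision (Theorem 2). On every system, its precision is optimal in a normwise sense, up to a term logarithmic in the dimensions and a factor 1.2 in the residual (Theorem 3).

(iii) The constant $1/2$ cannot be lowered. In fixed point this holds for every system under worst-case errors (Theorem 4), and for explicit integer matrices under rounding to nearest (Theorem 5).

(iv) The acceleration of Pan and Schreiber [PS91] halves the number of steps but can double the required precision. Capping its scale factors retains both savings, up to lower-order terms (Theorem 6 and Corollary 3).

Several ingredients are known. The update in (ii) is the linear case of a method of Ulm [U67]. The exact-arithmetic estimates, and the $2^{l/2}$ sensitivity to a single perturbation of $A$, belong to the theory of iterative regularization [VV86]. Scale factors were capped for the sign iteration by Chen and Chow [CC14]. To our knowledge, the sharp bounds for errors committed at every step, with all higher-order terms included, are new.

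## 2. Our Algorithm

Let $A\ne0$ be a real $m\times n$ matrix, let $b\neq 0$, and let $0<\varepsilon<1$. Unadorned norms are Euclidean or spectral. Fix $\alpha>0$ with $\alpha\|A\|^2\le1$, and put $\nu=\alpha^{-1/2}$. The choice $\alpha=1/\|A^TA\|_\infty$ made in [HPT87] gives $\|A\|\le\nu\le n^{1/4}\|A\|$. For nonsingular $A$ we write $\bar\kappa=\nu\|A^{-1}\|$.

The algorithm uses a parameter $\xi\le10^{-3}$, defined below, that measures the accuracy of the arithmetic.

```
SOLVE(A, b, ε)
begin
   L := ⌊2 log(0.001/ξ)⌋;
   Y_0 := αAᵀ;  x_0 := Y_0 b;  r_0 := b − A x_0;  l := 0;
   while (‖r_l‖ > ε‖b‖ and l < L) do
   begin
      x_{l+1} := x_l + Y_l r_l;                    (1)
      Y_{l+1} := Y_l (2I − A Y_l);                 (2)
      r_{l+1} := b − A x_{l+1};                    (3)
      l := l + 1
   end;
   return x_l
end.
```

In exact arithmetic, (1) gives $x_l=Y_lb$, so the iterates are those of [HPT87]. We have changed the formula for $x_l$ and replaced a test for stagnation by the limit $L$. Put $e_l=\|b-Ax_l\|/\|b\|$, so that $a(A,b,\varepsilon)=\min\{l:e_l\le\varepsilon\}$. Tildes denote computed quantities. Statements about the iterates refer to the recurrences, regardless of when SOLVE stops.

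We consider two kinds of arithmetic.

*Fixed point.* As in [HPT87], each matrix iterate is formed exactly from its predecessor and then rounded to $h$ fraction bits. Each entry incurs an error of at most $\eta=2^{-h-1}$. We round $Y_0$ as well. Here $\xi=\nu\sqrt{mn}\,\eta$.

*Floating point.* A computed product $XZ$ has an error of norm at most $\xi\|X\|\|Z\|$. A computed sum or scalar multiple has normwise relative error at most $\xi$. In standard arithmetic with unit roundoff $u$, barring overflow and underflow, one may take $\xi=2\max(m,n)^2u$ [H02, Ch. 3]. Fast multiplication is covered with a larger polynomial factor [DDHK07]. We assume that the stopping test evaluates $\|r_l\|/\|b\|$ to within a factor 1.1.

In the proofs, except that of Theorem 5, we replace $A,Y,x$ by $A/\nu,\nu Y,\nu x$. Thus $\alpha=\nu=1$ and $\|A\|\le1$. The floating-point assumptions are unaffected, and each fixed-point error matrix has norm at most $\xi$.

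## 3. Analysis of the Error in the Approximate Inverse

In this section we construct the changing norm and use it to bound $D_l=\tilde Y_l-Y_l$. Put $K_l=2^{l/2}$ and $\delta_l=K_l\xi$, so that $l\le L$ exactly when $\delta_l\le10^{-3}$. The two exact residual matrices are squared by (2), whence

$$R_l=I-AY_l=(I-AA^T)^{2^l},\qquad S_l=I-Y_lA=(I-A^TA)^{2^l}.$$

Both are symmetric with spectrum in $[0,1]$. They satisfy $S_lY_l=Y_lR_l$ and $AS_l=R_lA$. For a matrix or vector $X$ with $n$ rows, define

$$\|X\|_{(l)}=\|W_l^{-1}X\|,\qquad\text{where}\quad W_l=\Big[\sum_{j=0}^{2^l-1}S_0^{\,j}\Big]^{1/2}.$$

**Lemma 1:** For all conformable $X$ and $G$:

(a) $\|AX\|\le\|X\|_{(l)}$ and $\|X\|\le K_l\|X\|_{(l)}$;

(b) $\|X\|_{(l+1)}\le\|X\|_{(l)}\le\|X\|$;

(c) $\|Y_lG\|_{(l)}\le\|G\|$;

(d) $\|S_lX\|_{(l+1)}\le\|X\|/K_{l+1}$.

**Proof:** The matrices $W_l$, $S_l$, and $A^TA$ commute. Summing the geometric series gives

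$$W_lA^TAW_l=I-S_l,\qquad W_{l+1}^2=W_l^2(I+S_l),\qquad Y_l=W_l^2A^T. \tag{4}$$

Hence $\|AW_l\|\le1$, and clearly $I\preceq W_l\preceq K_lI$. These facts give (a), (b), and (c). Each of the $2^{l+1}$ terms of $W_{l+1}^2$ dominates $S_l^2$, which gives (d). □

The next lemma is the source of the constant $1/2$.

**Lemma 2:** Let $S$ be symmetric with $0\preceq S\preceq I$, and let $\|R\|\le\lambda$, where $\lambda\ge1$. Then

$$\|(I+S)^{-1/2}(SX+XR)\|\le\sqrt2\,\lambda\|X\|,$$

$$\|(I+S)^{-1}(SX+XR)\|\le\tfrac{2}{\sqrt3}\,\lambda\|X\|.$$

**Proof:** For $c>0$,

$$SX+XR=\begin{bmatrix}cS& I\end{bmatrix}\begin{bmatrix}X/c\\ XR\end{bmatrix}.$$

The second factor has norm at most $(c^{-2}+1)^{1/2}\lambda\|X\|$. The first factor times its transpose is $c^2S^2+I$. For the first inequality, take $c=1$ and use $S^2+I\preceq I+S$. For the second, take $c=\sqrt3$ and use $3S^2+I\preceq(I+S)^2$. □

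The first inequality would suffice for fixed point. Floating-point errors grow with $\|Y_l\|$, and we use the second inequality to avoid losing a factor $l$ when summing them.

**Theorem 1:** In either arithmetic, for every $A$ and every $l\le L$, we have $\|D_l\|_{(l)}\le40\delta_l$ in the normalized variables. Consequently, in the original variables,

$$\|A\tilde Y_l-AY_l\|\le40\cdot2^{l/2}\xi,\qquad \|\tilde Y_l\|\le1.04\cdot2^{l/2}/\nu .$$

**Proof** (by induction on $l$): The consequences follow from Lemma 1(a) and (c).

*Basis:* $\|D_0\|\le\xi=\delta_0$.

*Inductive Step:* Assume the bound for all $k<l$. Write the computed step as

$$\tilde Y_{k+1}=\tilde Y_k(2I-A\tilde Y_k+F_k)+E_k. \tag{5}$$

By hypothesis, $\|\tilde Y_k\|\le1.04K_k$ and $\|2I-A\tilde Y_k\|\le2.04$. In floating point, therefore,

$$\|F_k\|\le1.04\delta_k+\xi(2.04+1.04\delta_k)\le4\delta_k,$$

$$\|E_k\|\le1.04\delta_k(2.04+4\delta_k)\le3\delta_k .$$

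The final bounds also hold in fixed point, where $F_k=0$.

Put $\hat R_k=I-A\tilde Y_k+F_k$. Its norm is at most $\lambda_k=1+44\delta_k$. Subtracting (2) from (5), and using $I=S_k+Y_kA$, we obtain the exact identity

$$D_{k+1}=S_kD_k+D_k\hat R_k+S_kE_k+Y_k(F_k+AE_k).$$

Since $S_kY_k=Y_kR_k$ and $Y_{k+1}=Y_k(I+R_k)$, it follows that $D_k=X_k+Y_kG_k$, where $X_0=D_0$, $G_0=0$, and

$$X_{k+1}=S_kX_k+X_k\hat R_k+S_kE_k,$$

$$G_{k+1}=(I+R_k)^{-1}(R_kG_k+G_k\hat R_k+F_k+AE_k).$$

Apply the first inequality of Lemma 2 to $W_k^{-1}X_k$, using (4) and Lemma 1(d). Apply the second to $G_k$. This yields

$$\|X_{k+1}\|_{(k+1)}\le\sqrt2\lambda_k\|X_k\|_{(k)}+\frac{3\xi}{\sqrt2},\qquad \|G_{k+1}\|\le\frac2{\sqrt3}\lambda_k\|G_k\|+7\delta_k .$$

Now $\sum_{k<l}\delta_k\le2.42\delta_l$, so $\Lambda=\prod_{k<l}\lambda_k\le1.12$. Solving the two recurrences,

$$\|X_l\|_{(l)}\le\Lambda\delta_l\Big(1+\frac{3}{\sqrt2}\cdot2.42\Big)\le7\Lambda\delta_l,\qquad \|G_l\|\le\frac{7\Lambda\delta_l}{\sqrt2-2/\sqrt3}\le27\Lambda\delta_l .$$

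By Lemma 1(c), $\|D_l\|_{(l)}\le34\Lambda\delta_l\le40\delta_l$. □

We first apply this result in the setting of [HPT87].

**Corollary 1:** Let the entries of $A$ be at most $2^{\bar g}$ in absolute value, let $\alpha=1/\|A^TA\|_\infty\le1$, and let $a=a(A,b,\varepsilon)$ be finite. In fixed point, if

$$h\ge a/2+\bar g+\log(mn/\varepsilon)+9,$$

then $\|b-A\tilde Y_ab\|\le1.04\,\varepsilon\|b\|$. The iterates $\tilde Y_0,\dots,\tilde Y_a$ need at most $\lceil a/2\rceil+1$ bits before the radix point.

**Proof:** We have $1\le\nu\le2^{\bar g}\sqrt{mn}$, so $\delta_a\le\varepsilon/1024$. Apply Theorem 1. □

For inversion, both the convergence threshold and the limiting residual involve only the first power of the condition number.

**Corollary 2:** In floating point, let $A$ be nonsingular with $\xi\bar\kappa\le1/1500$, and let $l_0=\lceil2\log\bar\kappa\rceil$. Then, for all $j\ge0$,

$$\|I-A\tilde Y_{l_0+j}\|\le2^{-2^j}+14\,\xi\bar\kappa .$$

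**Proof:** Call the left side $\rho_j$. We have $\delta_{l_0}\le\sqrt2\,\xi\bar\kappa\le10^{-3}$ and $\|R_{l_0}\|\le\exp(-1)$, so $\rho_0\le0.41$ by Theorem 1.

Whenever $\rho_j\le0.41$, the current iterate has norm at most $1.41\bar\kappa$. The errors in (5) then satisfy $\|F\|\le3\xi\bar\kappa$ and $\|E\|\le2\xi\bar\kappa$. Hence $\rho_{j+1}\le\rho_j^2+c$, where $c=7\xi\bar\kappa<0.005$. This gives $\rho_1\le0.174$ and $\rho_2\le0.036$. The remaining cases follow because $(y+2c)^2+c\le y^2+2c$ for $0\le y\le1/16$. □

## 4. Analysis of the Error in the Solution

The formula $x_l=Y_lb$ applies the error $D_l$ to all of $b$. Formula (1) applies it only to the current residual, which shrinks as $D_l$ grows. To quantify the gain, define

$$\Phi(\rho)=\min_z\big(\|b-Az\|+\rho\nu\|z\|\big),\qquad\rho>0.$$

This function is continuous and nondecreasing, and $\Phi(1)=\|b\|$.

Put $\Phi_l=\Phi(1/K_l)$. Lemma 1(a), (c), and (d) give $\|R_lA\|\le1/K_{l+1}$ and $\|Y_l\|\le K_l$. Writing $b=(b-Az)+Az$ and minimizing over $z$, we find that the exact iterates satisfy

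$$\|r_l\|\le\Phi_{l+1}\le\Phi_l,\qquad\|x_l\|\le K_l\Phi_l . \tag{6}$$

**Theorem 2:** In floating point, the following hold for all $A$ and $b$.

(a) $\displaystyle\|b-A\tilde x_L\|\le1.2\min_z\big(\|b-Az\|+1415\,\xi\nu\|z\|\big)$.

(b) If $b$ is in the range of $A$, then for every $l\le L$,
$$\|b-A\tilde x_l\|\le e_l\|b\|+200\,\xi\nu\|A^+b\|.$$

(c) If $A$ is nonsingular and $\xi\bar\kappa\le1/3400$, then $(A+E)\tilde x_L=b$ for some $E$ with $\|E\|\le3400\,\xi\nu$.

**Proof:** Let $w_l=\tilde x_l-x_l$ and

$$\mu_l=\delta_l\Phi_l=\xi\min_z\big(K_l\|b-Az\|+\|z\|\big).$$

The sequence $\mu_l$ is nondecreasing, and $\mu_0=\xi\|b\|$. We show by induction that

$$\|w_l\|_{(l)}\le200\mu_l\le0.2\,\Phi_l\qquad(l\le L). \tag{7}$$

For the basis, $\|w_0\|\le(2+\xi)\mu_0$.

Assume (7) for all $k<l$. By (6) and Lemma 1(a),

$$\|b-A\tilde x_k\|\le1.2\,\Phi_k,\qquad\|\tilde x_k\|\le1.2K_k\Phi_k . \tag{8}$$

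The computed residual is therefore

$$\tilde r_k=b-A\tilde x_k+f_k,\qquad\|f_k\|\le2.5\mu_k, \tag{9}$$

and so $\|\tilde r_k\|\le1.21\Phi_k$. Next, $\tilde x_{k+1}=\tilde x_k+\tilde Y_k\tilde r_k+s_k$. The product contributes at most $1.26\mu_k$ to $s_k$ and the sum at most $2.47\mu_k$, so $\|s_k\|\le4\mu_k$. Subtracting (1),

$$w_{k+1}=S_kw_k+t_k,\qquad t_k=D_k\tilde r_k+Y_kf_k+s_k .$$

By Theorem 1 and Lemma 1,

$$\|t_k\|_{(k)}\le(40\cdot1.21+2.5+4)\mu_k\le55\mu_l .$$

Unroll the recurrence for $w_l$. For $k\le l-2$, the vector $t_k$ is multiplied by $S_{l-1}\cdots S_{k+1}$. By Lemma 1(d) and (a), its contribution to $\|w_l\|_{(l)}$ is at most $(K_k/K_l)\|t_k\|_{(k)}$. Thus

$$\|w_l\|_{(l)}\le\|w_0\|+55\mu_l\Big(1+\sum_{k\le l-2}K_k/K_l\Big)\le(2.01+55\cdot2.71)\mu_l\le200\mu_l .$$

This proves (7), and with it (8) and (9) for all $k\le L$.

Part (a) follows from (8), since $1/K_L<1415\xi$. Part (b) follows from (7), since $\mu_l\le\xi\|A^+b\|$ for a consistent system.

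For (c), let $x=A^{-1}b$ and $r=b-A\tilde x_L$. Part (a) gives $\|r\|\le1700\xi\|x\|$. Then $\|\tilde x_L-x\|\le\bar\kappa\|r\|\le\|x\|/2$, so $\|r\|\le3400\xi\|\tilde x_L\|$. Take $E=r\tilde x_L^T/\|\tilde x_L\|^2$. □

Parts (a) and (b) make no assumption on the rank or conditioning of $A$, and the roundoff term in (b) does not grow with $l$. Within its range, (c) gives a deterministic backward stable solver of parallel arithmetic time $O(\log n\cdot\log(1/\xi))$. We make no claim of backward stability for numerically singular matrices.

## 5. Analysis of the Necessary Precision

We now give three lower bounds. The first concerns every method whose knowledge of $A$ is limited in norm. As El Ghaoui and Lebret observed [EL97],

$$\max_{\|E\|\le\rho\nu}\|b-(A+E)z\|=\|b-Az\|+\rho\nu\|z\|,$$

the maximum being attained by a matrix of rank one. Define the *intrinsic precision*

$$p(A,b,\varepsilon)=\min\{p\in\mathbb R:\Phi(2^{-p})\le\varepsilon\|b\|\},$$

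with value $\infty$ if the set is empty. Suppose that the matrix is known only to lie within distance $2^{-p}\nu$ of $A$, where $p<p(A,b,\varepsilon)$. Then no vector has relative residual at most $\varepsilon$ for all the matrices compatible with this information. Hence no method can guarantee that residual.

**Theorem 3:** For all $A$, $b$, and $\varepsilon$,

$$\tfrac12a(A,b,\varepsilon)\le p(A,b,\varepsilon)\le\tfrac12a(A,b,\varepsilon/2)+\log(2/\varepsilon).$$

Moreover, in floating point with $\log(1/\xi)\ge p(A,b,\varepsilon)+11$, SOLVE returns a vector with relative residual at most $1.2\varepsilon$.

**Proof:** If $l<a(A,b,\varepsilon)$, then $\Phi_{l+1}>\varepsilon\|b\|$ by (6). Also $\Phi_0>\varepsilon\|b\|$. This gives the first inequality.

For the second, let $l=a(A,b,\varepsilon/2)$ and take $z=x_l$, whose norm is at most $K_l\|b\|$. Then $\Phi(\varepsilon/(2K_l))\le\varepsilon\|b\|$.

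Finally, the hypothesis on $\xi$ gives $\Phi_L\le\varepsilon\|b\|$. If SOLVE reaches step $L$, use (8). If it stops earlier, (9) bounds the true residual by $1.1\varepsilon\|b\|+2.5\mu_L\le1.2\varepsilon\|b\|$. □

In standard arithmetic, a mantissa of $p(A,b,\varepsilon)+2\log\max(m,n)+12$ bits thus suffices for each individual system.

The other two bounds concern fixed-point iteration on a matrix that is known exactly.

**Theorem 4:** Suppose that $a=a(A,b,\varepsilon)$ is finite and positive, and that

$$h+1\le a/2+\log\nu-\tfrac12\log\ln(2/\varepsilon^2).$$

Then there are errors, bounded entrywise by $\eta$, for which $\|b-A\tilde Y_lb\|>\varepsilon\|b\|/\sqrt2$ for all $l$.

**Proof:** Put $s^2=2^{-a}\ln(2/\varepsilon^2)$. Let $P$ project onto the eigenspaces of $AA^T$ with eigenvalues at most $s^2$. Then

$$\varepsilon^2<e_{a-1}^2\le\frac{\|Pb\|^2}{\|b\|^2}+\exp(-2^as^2)=\frac{\|Pb\|^2}{\|b\|^2}+\frac{\varepsilon^2}{2} .$$

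Let the error in $Y_0$ be $-A^TP$. Its norm is at most $s$, so the hypothesis makes it admissible. Let all later errors vanish. Then $P(I-A\tilde Y_l)=P$ for all $l$, and the residual is at least $\|Pb\|$. □

These errors were chosen by an adversary. Ordinary rounding can do almost as much harm, even when the data are much shorter than the working precision. Let $J$ be the $n\times n$ matrix with ones on its superdiagonal and zeros elsewhere.

**Theorem 5:** Let $n\ge3$ and $T\ge1$, and let $\gamma\ge81T$ be a power of two. Let $A=I+\gamma J$, let $b$ be the last coordinate vector, and let $\alpha=1/\|A^TA\|_\infty$. Then

$$a(A,b,1/2)\le\lceil2n\log(\gamma+1)\rceil.$$

However, under rounding to nearest with $h\le n\log(\gamma/(81T))$, we have $\|b-A\tilde Y_lb\|>0.99$ for all $l\le T$.

**Proof:** Here $\nu=\gamma+1$ and $\|A^{-1}\|\le\sum_{i<n}\gamma^i\le(\gamma+1)^{n-1}$. The first claim follows from $e_l\le\exp(-2^l/\bar\kappa^2)$.

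If $2^h<\gamma$, then $\tilde Y_0=0$ and the second claim is immediate. Otherwise put $t=1/\gamma$ and $X_l=\gamma\tilde Y_l$. Then $X_{l+1}$ is obtained by rounding $2X_l-X_l(J+tI)X_l$ to a grid of spacing $\gamma2^{-h}$, and this grid contains 1. We use the fact that rounding to nearest at most doubles the distance from any given grid point.

Let $\beta=1/(81T)$ and $w=\beta\gamma\ge1$, and define

$$\|H\|_w=\max_i\sum_jw^{|i-1-j|}|H_{ij}|.$$

Then $\|J^T\|_w=1$. The triangle inequality in the exponent gives

$$\|HJH'\|_w\le\|H\|_w\|H'\|_w,\qquad\|tHH'\|_w\le\beta\|H\|_w\|H'\|_w .$$

Write $X_l=J^T+H_l$. Let the *border* $B_l$ agree with $H_l$ in row 1 and column $n$ and vanish elsewhere. We claim that, for $l\le T$,

$$\|H_l\|_w\le8\beta,\qquad\|B_l\|_w\le2\beta(1+l/T),\qquad(H_l)_{1n}=0 . \tag{10}$$

Before rounding, $X_0$ equals $(1+t)^{-2}(J^T+tI)$. Hence $\|H_0\|_w\le6\beta$, $\|B_0\|_w\le2\beta$, and the corner entry vanishes.

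Assume (10) for some $l<T$. We have $J^TJ=\mathrm{diag}(0,1,\dots,1)$ and $JJ^T=\mathrm{diag}(1,\dots,1,0)$. Since the corner of $H_l$ is zero,

$$2X_l-X_l(J+tI)X_l=(J^T+B_l)-t(J^T)^2-Q,$$

where

$$Q=H_lJH_l+t(J^TH_l+H_lJ^T+H_l^2),\qquad\|Q\|_w\le80\beta^2+64\beta^3\le\beta/T .$$

The matrix $J^T+B_l$ lies on the grid, and $(J^T)^2$ vanishes on the border. Therefore

$$\|B_{l+1}\|_w\le\|B_l\|_w+2\beta/T,\qquad\|H_{l+1}\|_w\le4\beta+2\beta+2\beta/T\le8\beta .$$

The unrounded corner entry has absolute value at most $w^{-n}\le2^{-h}$. This is less than half the grid spacing, so it rounds to zero. This proves (10).

The last component of $b-A\tilde Y_lb$ is $1-t(H_l)_{nn}$, which is at least $1-8\beta t>0.99$. □

**Example:** Take $\gamma=2^n$ and $T=2^{\lfloor\sqrt n\rfloor}$, with $n$ large. The entries of $A$ are integers of at most $n+1$ bits, and exact iteration needs at most $2n^2+2$ steps. With up to $n^2-n^{3/2}-7n$ fraction bits, the rounded iteration makes essentially no progress for $T$ steps. Thus $a/2$ in Corollary 1 cannot be replaced by $ca$ with $c<1/2$, even if the remaining terms are multiplied by a constant.

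## 6. Analysis of the Effect of Acceleration

Pan and Schreiber [PS91] rescale each iterate:

$$Y_{l+1}=\theta_lY_l(2I-AY_l). \tag{11}$$

They start from $Y_0=2A^T/(\sigma_1^2+\sigma_n^2)$, where $\sigma_1$ and $\sigma_n$ are the extreme singular values or bounds on them. Factors $\theta_l$ close to 2 then generate Chebyshev polynomials and halve the number of steps.

This can double the precision. For $A=\mathrm{diag}(1,1/\kappa)$ and $u\kappa^2>2$, the leading entry of $Y_0$ rounds to 2. The leading entry of every later iterate is then zero.

We show that a small margin prevents the loss. Start from $Y_0=\alpha A^T$ as before, and let the $\theta_l$ be any machine numbers with

$$1\le\theta_l\le2-\tau,\qquad0<\tau\le1 .$$

For the rest of the paper, $Y_l$, $D_l$, $R_l=I-AY_l$, and $S_l=I-Y_lA$ refer to (11). We put

$$K_l=\prod_{k<l}\sqrt{2\theta_k},\qquad\delta_l=K_l\xi,\qquad[X]_l=\max\big(\|AX\|,\ \|X\|/K_l\big).$$

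The quantities $e_l$ and $a$ still refer to the unscaled iteration.

For a singular value $\sigma>0$, the corresponding eigenvalue of $AY_l$ obeys $z_0=\sigma^2$ and $z_{l+1}=\theta_lz_l(2-z_l)$. Equivalently,

$$\frac1{z_{l+1}}=\frac1{2\theta_l}\Big(\frac1{z_l}+\frac1{2-z_l}\Big).$$

Induction gives

$$0<z_l\le\min(2-\tau,\ K_l^2\sigma^2),\qquad\frac1{z_l}\le\frac1{K_l^2\sigma^2}+\frac1\tau . \tag{12}$$

In particular, $\|R_l\|\le1$, $\|S_l\|\le1$, and $\|Y_l\|\le\sqrt2K_l$. The linearization of (11) is the map $\mathcal T_l(X)=\theta_l(S_lX+XR_l)$.

**Lemma 3:** For $k\le l$,

$$[\mathcal T_{l-1}\cdots\mathcal T_k(X)]_l\le\frac3\tau\cdot\frac{K_l}{K_k}\,[X]_k .$$

**Proof:** (see Appendix A)

**Theorem 6:** In floating point, if $(l+1)K_l\xi\le10^{-4}\tau^2$, then

$$\|A\tilde Y_l-AY_l\|\le100(l+1)K_l\xi/\tau .$$

**Proof:** Put $C=100(l+1)/\tau$, so that $C\delta_l\le\tau/100$. We show by induction on $i\le l$ that $d_i=[D_i]_i$ is at most $C\delta_i$. The basis is $d_0\le\xi$.

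Assume the bound for $k<i$. Then $d_k\le0.01$, so $\|\tilde Y_k\|\le1.43K_k$. Both $A\tilde Y_k$ and $2I-A\tilde Y_k$ have norm at most $2.01$. Accounting for the errors as in (5), now including the multiplication by $\theta_k$, we obtain

$$D_{k+1}=\mathcal T_k(D_k)+N_k,\qquad N_k=-\theta_kD_kAD_k+\theta_k\tilde Y_kF_k+E_k,$$

with $\|F_k\|\le3.5\delta_k$ and $\|E_k\|\le12\delta_k$. Hence $[N_k]_{k+1}\le2d_k^2+27\delta_k$. By Lemma 3, and since $K_{k+1}\ge\sqrt2K_k$,

$$\begin{aligned}d_i&\le\frac3\tau\Big(\delta_i+\sum_{k<i}\frac{K_i}{K_{k+1}}\big(2C^2\delta_k^2+27\delta_k\big)\Big)\\&\le\frac{3\delta_i}\tau\big(20(l+1)+3.5C^2\delta_i\big)\le(0.6+0.105)\,C\delta_i.\qquad\square\end{aligned}$$

**Corollary 3:** Let $k\ge1$ be an integer with $2k\ge a(A,b,\varepsilon)$, and let $\tau$ be the largest power of two not exceeding $1/k$. Put

$$j=\lceil\log(8\tau^{-1}\ln(3/\varepsilon))\rceil,\qquad l=k+j .$$

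Perform $k$ floating-point steps with $\theta=2-\tau$, followed by $j$ steps with $\theta=1$. If

$$\log(1/\xi)\ge k+j/2+\log\frac{l+1}{\tau^2\varepsilon}+14,$$

then $\|b-A\tilde Y_lb\|\le1.1\,\varepsilon\|b\|$.

**Proof:** We have $K_k^2=4^k(1-\tau/2)^k\ge4^k/2$. Let $y=\min(4^k\sigma^2/2,\tau)$. By (12), $|1-z_k|\le1-y/2$. The last $j$ steps square this quantity, so $|1-z_l|\le\exp(-2^{j-1}y)$.

If $y=\tau$, this is at most $\varepsilon/81$. Otherwise $\sigma^2<1/2$, and since $j\ge3$,

$$|1-z_l|\le\exp(-2\cdot4^k\sigma^2)\le(1-\sigma^2)^{4^k}.$$

The last expression is the factor left by $2k$ unscaled steps. Neither iteration changes the component of the residual orthogonal to the range of $A$. The exact relative residual is therefore at most $e_{2k}+\varepsilon/81\le1.02\varepsilon$. Since $K_l\le2^{k+j/2}$, Theorem 6 applies and adds at most $0.01\varepsilon$. □

For fixed $\varepsilon$ and $k=\lceil a/2\rceil$, both the number of steps and $\log(1/\xi)$ are $a/2+O(\log a)$. For a nonsingular matrix, we may take $\varepsilon=0.37$ and $k=\lceil\log\bar\kappa\rceil+1$ for all $b$ at once. Then $\|I-A\tilde Y_l\|\le0.41$ is reached with both quantities equal to $\log\bar\kappa+O(\log\log\bar\kappa)$. From that point, the quadratic convergence in the proof of Corollary 2 takes over.

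## Appendix A

**Proof of Lemma 3:** Since $\|\mathcal T_i(X)\|\le2\theta_i\|X\|$, the composite map multiplies $\|X\|$ by at most $(K_l/K_k)^2$. This bounds the second component of $[\,\cdot\,]_l$.

For the first component, note that $\mathcal T_i$ sends $H=AX$ to $\theta_i(R_iH+HR_i)$. We follow $H$ in a representation suggested by the two-reflection form of Chebyshev polynomials (see, e.g., [GSLW19]). Dropping the subscript $i$, put

$$U=(I-R)^{1/2},\qquad V=(I+R)^{1/2}.$$

Say that $H$ has *size at most* $q$ if $H=UPV+VQU$ for some $P,Q$ of norm at most $q$. Because $U^2+V^2=2I$, the block rows $[\,U\ \ V\,]$ and $[\,V\ \ U\,]$ have norm $\sqrt2$. Consequently, $H$ and the two matrices

$$P_1=VPV+UQU,\qquad Q_1=VQV+UPU$$

all have norm at most $2q$.

We claim that one step multiplies the size by at most $\sqrt{2\theta}$. Since $V^2PR+RPU^2=PR+RP$ and $U^2QR+RQV^2=QR+RQ$, expansion gives

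$$RH+HR=UVP_1R+RQ_1UV .$$

At the next step, $U'=\sqrt\theta\,UV$ and

$$V'^2=(2-\theta)I+\theta R^2\succeq2R^2 .$$

Thus $R=V'M=MV'$ with $\|M\|\le1/\sqrt2$, and

$$\theta(RH+HR)=U'(\sqrt\theta P_1M)V'+V'(\sqrt\theta MQ_1)U' .$$

This matrix has size at most $\sqrt{2\theta}\,q$, as claimed.

It remains to bound the initial size. At step $k$, the matrices $U$ and $A$ have the same range. We may therefore take $P=U^+AXV^{-1}$ and $Q=0$. By (12), $\|V^{-1}\|\le\tau^{-1/2}$, and every vector $x$ satisfies

$$\|U^+Ax\|^2\le\|x\|^2/K_k^2+\|Ax\|^2/\tau .$$

Hence $\|P\|\le\sqrt2\,[X]_k/\tau$. After $l-k$ steps the size has grown by at most $K_l/K_k$, and the norm is at most twice the size. Since $2\sqrt2\le3$, the lemma follows. □
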